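\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Hr}{\widehat{\mathcal{H}}_r}
\newcommand{\Hp}{\widetilde{\mathcal{H}}_{r^+}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fO}{\mathfrak{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathbf{1}_{\mathrm{reg}}}

\title{On the Sample Cost of Localized Discrepancy:\\
Capacity-Free Bounds and a Cube-Root Law}
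\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bounds on the target error in terms of an empirical localized
discrepancy. The bounds of Zhang, Long, Wang and Jordan pay for the VC
dimension $d$ on both the source and the target sample. First, we show that
their bound with the localized $\cH\Delta\cH$-discrepancy holds, for the same
classifier, with every capacity term deleted. Next, we construct a randomized
classifier whose error is bounded by a statistic that is at most their
minimized disparity objective. Its source remainder is capacity-free. With $m$
target points, its target remainder has $(d\log m)^{1/3}$ in place of
$d\log m$, and is $O(m^{-1/3})$ even if $d=\infty$. Finally, we prove that for
this statistic no learner can improve either exponent $1/3$.
\end{abstract}

\section{Introduction}

In unsupervised domain adaptation a learner receives $n$ labeled source points
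and $m$ unlabeled target points, and is judged on the target distribution.
Discrepancy theory \cite{bendavid,mansour,mdd} bounds the target error by a
statistic of the two samples, plus the ideal joint error $\lambda$, plus a
remainder that accounts for sampling.

Zhang, Long, Wang and Jordan \cite{zlwj} restricted the discrepancy to
hypotheses of small source error, which shrinks both the statistic and the
remainder. Wang and Mao \cite{wangmao} carried this idea to $f$-divergences.
Recently Stavropoulos \cite{smae} sharpened the population bound by means of the
shift multiaccuracy error. The finite-sample bounds of \cite{zlwj,wangmao} are
proved by uniform convergence, so their remainders contain a VC dimension or a
Rademacher complexity for each domain. Yet the statistic is itself a supremum
over hypotheses, and already grows with the richness of the class. We ask how
much of the second payment for capacity is necessary.

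Our contributions are the following.
\begin{itemize}
\item For classifiers trained on the source, none of it is necessary. The main
bound of \cite{zlwj} holds with $d\log n$ and $d\log m$ replaced by zero, over a
smaller localized class, and for all admissible radii at once
(Theorem~\ref{thm:source}). The proof is short.
\item For classifiers that use the target sample to minimize the bound, a cube
root of it suffices. We attain the minimum empirical localized shift
multiaccuracy error, with leading constant one. At fixed confidence the target
remainder has order
\[
\min\Big\{\sqrt{R\,(d\log m)^{1/3}/m},\ (R^2/m)^{1/3}\Big\},
\]
where $R$ is essentially the statistic plus the localization radius
(Theorem~\ref{thm:main}). The corresponding term in \cite{zlwj} has order at
least $\sqrt{Rd\log m/m}$.
\item The cube root is necessary. Every learner must pay $(R^2/m)^{1/3}$, up to
logarithms, on a class of VC dimension $\widetilde O(Rm)$
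(Theorem~\ref{thm:lower}). Learners that output a member of the class must pay
$\sqrt{Rd/m}$ (Proposition~\ref{prop:proper}).
\end{itemize}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:stat} and
\ref{sec:compare} define the statistics and compare them.
Sections~\ref{sec:upper} and \ref{sec:lower} state the upper and lower bounds.
The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $P$ and $Q$ be distributions on $\cX\times\{0,1\}$. We observe independent
i.i.d.\ samples, a labeled one from $P$ and an unlabeled one $x_1,\dots,x_m$
from $Q$. Their empirical distributions are $P_n$ and $Q_m$. We write $Qg$ or
$Q(g)$ for the mean of $g$ under $Q$. A \emph{classifier} is a function
$f:\cX\to[0,1]$ giving the probability of predicting $1$, and
$\err_Q(f)=\E_Q|f(x)-y|$.

The class $\cH$ consists of $\{0,1\}$-valued classifiers and has VC dimension
$d\le\infty$. We take it countable to avoid questions of measurability. Let
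$h^*\in\cH$ minimize $\err_P+\err_Q$, and let $\lambda$ be the minimum. For
$\delta\in(0,1)$ put
\[
\lambda_P=\err_P(h^*)\le\lambda,\qquad L=\ln\frac{16}{\delta},\qquad
\xi_n=\sqrt{\frac{2\lambda_PL}{n}}+\frac Ln .
\]
The letter $C$ denotes absolute constants. For $V\subseteq\cH$ define
\begin{gather*}
\disc_{h,V}=\sup_{h'\in V}\big(Q_m|h-h'|-P_n|h-h'|\big),\qquad
\disc_V=\sup_{h\in V}\disc_{h,V},\\
\fO_V=\min_{h\in\cH}\big\{\err_{P_n}(h)+\disc_{h,V}\big\}.
\end{gather*}

We recall the results of \cite{zlwj}. For $n\ge d$ let
$\mathcal E=\frac4n\big(d(1+4\ln\frac nd)+L\big)$, fix $r>\lambda+\mathcal E$,
and let
\[
\Hp=\Big\{h\in\cH:\err_{P_n}(h)\le
r+\tfrac{\mathcal E}{2}\big(1+\sqrt{1+4r/\mathcal E}\big)\Big\}.
\]
Write $d_n=d\log n+L$ and $d_m=d\log m+L$. With probability $1-\delta$, a
minimizer $\hat h$ of $\err_{P_n}$ satisfies
\begin{equation}\label{eq:old1}
\err_Q(\hat h)\le\err_{P_n}(\hat h)+\disc_{\Hp}+\lambda
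+O\bigg(\sqrt{\frac{rd_n}{n}}+\frac{d_n}{n}
+\sqrt{\frac{(\disc_{\Hp}+r)d_m}{m}}+\frac{d_m}{m}\bigg).
\end{equation}
Likewise, the minimizer $\check h$ in the definition of $\fO_{\Hp}$ satisfies
\begin{equation}\label{eq:old2}
\err_Q(\check h)\le\fO_{\Hp}+\lambda
+O\bigg(\sqrt{\frac{(\err_{P_n}(\check h)+r)d_n}{n}}+\frac{d_n}{n}
+\sqrt{\frac{(\fO_{\Hp}+r)d_m}{m}}+\frac{d_m}{m}\bigg).
\end{equation}

\section{Localized Statistics}\label{sec:stat}

The class $\Hp$ is built to contain every hypothesis of source error at most
$r$. We need it to contain only $h^*$, so our threshold does not involve $d$.

\begin{definition}[\textbf{Localized Statistics}]
For $r\ge0$ let
\[
\bar r=\min\big\{1,\ r+\sqrt{2rL/n}+L/n\big\},\qquad
\Hr=\{h\in\cH:\err_{P_n}(h)\le\bar r\}.
\]
When $\Hr$ is nonempty, define
\[
\fS_r(f)=\sup_{h\in\Hr}\big(Q_m|f-h|-\err_{P_n}(h)\big),\qquad
\fS_r^*=\min_{f:\cX\to[0,1]}\fS_r(f).
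\]
\end{definition}

\begin{remark}
The quantity $\fS_r(f)$ is the shift multiaccuracy error of \cite{smae},
evaluated on the samples and on the localized class. It satisfies
$\fS_r(f)+\bar r\ge0$. Taking $r=1$ removes the localization, and our upper
bounds include that case.
\end{remark}

\section{Comparison between Statistics}\label{sec:compare}

A bound in terms of $\fS_r$ implies the same bound in terms of either statistic
of \cite{zlwj}.

\begin{proposition}\label{prop:compare}
If $\Hr\ne\emptyset$, then $\fS_r(h)\le\err_{P_n}(h)+\disc_{h,\Hr}$ for every
$h\in\cH$, and hence $\fS_r^*\le\fO_{\Hr}$. If $n\ge d$ and $r>\mathcal E$, then
$\Hr\subseteq\Hp$ and $\bar r\le2r$.
\end{proposition}

\begin{example}[\textbf{A Factor of Two}]
Let $\cH=\{0,\one_A\}$, where $P$ gives $A$ no mass and has all labels $0$. Then
$\fO_{\Hr}=\disc_{\Hr}=Q_m(A)$, whereas $\fS^*_r=Q_m(A)/2$.
\end{example}

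\begin{example}[\textbf{Infinite VC Dimension}]\label{ex:infinite}
Let $\cH$ consist of the indicators of finite subsets of $\mathbb N$, and let
$\lambda=r=0$. Every member of $\widehat{\cH}_0$ makes at most $L$ mistakes on
the source sample. So $\fS_0(\hat h)$ is at most the fraction of target sample
points that occur at most $L$ times in the source sample. If the marginal of $Q$
is absolutely continuous with respect to that of $P$, this fraction tends to
zero in probability as $n\to\infty$. The bounds \eqref{eq:old1} and
\eqref{eq:old2} say nothing here.
\end{example}

\section{Generalization Bounds with Reduced Capacity Terms}\label{sec:upper}

\subsection{Classifiers Trained on the Source}

\begin{theorem}[\textbf{Capacity-Free Bound}]\label{thm:source}
Let $\cH$ be any class, and let the classifier $f$ depend only on the source
sample. With probability at least $1-\delta$, simultaneously for all
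$r\ge\lambda_P$, we have $h^*\in\Hr$ and
\begin{equation}\label{eq:source}
\err_Q(f)\le\fS_r(f)+\lambda+\xi_n
+\sqrt{\frac{2(\fS_r(f)+\bar r)L}{m}}+\frac{2L}{m}.
\end{equation}
In particular, the source empirical risk minimizer satisfies
\begin{equation}\label{eq:erm}
\err_Q(\hat h)\le\err_{P_n}(\hat h)+\disc_{\Hr}+\lambda
+\sqrt{\frac{2\lambda_PL}{n}}+\frac Ln
+\sqrt{\frac{2(\disc_{\Hr}+2\bar r)L}{m}}+\frac{2L}{m}.
\end{equation}
\end{theorem}

By Proposition~\ref{prop:compare}, inequality \eqref{eq:erm} implies
\eqref{eq:old1} with $L$ in place of $d_n$ and $d_m$. It also covers
Example~\ref{ex:infinite}. Inequality \eqref{eq:source} applies as well to the
source-trained multiaccurate predictors of \cite{smae}.

\begin{example}[\textbf{Both Square Roots Are Needed}]
Let $\cX=\{o,u,v\}$ and $\cH=\{0,\one_{\{u,v\}}\}$, and fix $0<r<w\le\frac12$.
The source puts mass $r$ on $(u,0)$ and the target puts mass $w$ on $(v,1)$.
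Both put the rest on $(o,0)$. Then $\lambda=\lambda_P=r$, and $\hat h=0$ has
target error $w$. With probability tending to one as $n,m\to\infty$,
\[
\err_Q(\hat h)-\big(\err_{P_n}(\hat h)+\disc_{\Hr}+\lambda\big)
\ge\big(P_n(u)-r\big)+\big(w-Q_m(v)\big).
\]
The right side is asymptotically normal with variance $r(1-r)/n+w(1-w)/m$.
\end{example}

\subsection{Classifiers That Minimize the Statistic}

A minimizer of $\fS_r$ depends on the target sample and can overfit it. To avoid
this, we insert the test point into the sample before minimizing, and average
over the last few sample sizes.

For a sequence $T=(x_1,\dots,x_t)$, let $F_T$ minimize
\[
\sup_{h\in\Hr}\Big(\frac1t\sum_{i\le t}|f(x_i)-h(x_i)|-\err_{P_n}(h)\Big)
\]
over the $[0,1]$-valued functions $f$ on the points of $T$. We take the unique
minimizer with least $\sum_if(x_i)^2$, so that $F_T$ does not depend on the
order of $T$.

\begin{definition}[\textbf{Window Classifier}]
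For $k\le m/2$ let
\[
f_t(x)=F_{(x_1,\dots,x_{t-1},x)}(x),\qquad
\bar f_k=\frac1k\sum_{t=m-k+1}^{m}f_t .
\]
Put
\[
R=\fS_r^*+\bar r+\frac Lm,\qquad
K=\max\big\{L,\ \min\{d\ln(m+1),\,mR\}\big\}.
\]
The \emph{window classifier} is $\hat f=\bar f_k$, where $k$ is the largest
power of two not exceeding $\frac m2(L/K)^{1/3}$. If $m<L$ or $\Hr=\emptyset$,
set $\hat f=0$.
\end{definition}

\begin{theorem}[\textbf{Cube-Root Bound}]\label{thm:main}
For any class $\cH$ and any fixed $r\ge\lambda_P$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\err_Q(\hat f)\le\fS_r^*+\lambda+\xi_n
+C\sqrt{\frac{R\,K^{1/3}L^{2/3}}{m}}.
\end{equation}
Since $K\le mR$, the last term is at most $C(R^2L/m)^{1/3}$, even when
$d=\infty$.
\end{theorem}

Under the hypotheses of \eqref{eq:old2} we have $\fS^*_r\le\fO_{\Hp}$,
$R\le\fO_{\Hp}+2r+L/m$ and $K=O(d_m)$. So \eqref{eq:main} gives
\eqref{eq:old2} for $\hat f$, with $d_n$ replaced by $L$ and $d_m$ replaced by
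$d_m^{1/3}L^{2/3}$.

The exponent comes from balancing two errors. Ignoring up to $k$ points raises
the expected statistic by about $(k/m)\sqrt{RK/m}$. Averaging $k$ predictors
leaves a fluctuation of about $\sqrt{RL/k}$. Capacity enters only the first
error, where it is damped by the factor $k/m$.

\begin{remark}\label{rem:half}
Let $m\ge2$, and compute $\fS_r^*$ and $R$ from only the first
$\lceil m/2\rceil$ target points. Then $\bar f_{\lfloor m/2\rfloor}$ satisfies
\eqref{eq:main} with last term $C\sqrt{RL/m}$, for every class. The cube root is
thus the cost of competing with the statistic of the whole sample, whose
expectation can be smaller.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The window classifier is randomized and need not belong to $\cH$. Leaving $\cH$
is unavoidable, even if one competes only with the larger statistic $\fO_{\Hr}$.

\begin{proposition}[\textbf{Proper Learners}]\label{prop:proper}
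Let $d$ be sufficiently large, $d/m\le w\le1/3$ and $\bar r<1$. There are a
class of VC dimension at most $d+1$ and a source $P$ with the following
property. For every learner with output $h\in\cH$, there is a target with
$\lambda=0$ such that, with probability at least $1/3$,
\[
\fO_{\Hr}\le\tfrac32w\qquad\text{and}\qquad
\err_Q(h)\ge\fO_{\Hr}+\tfrac18\sqrt{wd/m}.
\]
\end{proposition}

Theorem~\ref{thm:source} and Remark~\ref{rem:half} might suggest that a better
improper learner attains $\fS^*_r$ at rate $m^{-1/2}$. None does.

\begin{theorem}[\textbf{The Cube Root Is Necessary}]\label{thm:lower}
There is an absolute constant $M_0$ such that the following holds. Let $M$ be an
integer with $M_0\le M\le m/2$, let $\ln M\le L\le\sqrt M$, and put $w=M/m$ and
$\Lambda=\lceil\ln M\rceil$. There are a finite class $\cH$ of VC dimension at
most $3\Lambda^{12}M$, and a source on which every $h\in\cH$ has zero error,
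with the following property. For all $n$ and $r$ and every learner, possibly
randomized and improper, there is a target with $\lambda=0$ such that the output
$f$ satisfies
\[
\fS_r^*\le w\qquad\text{and}\qquad
\err_Q(f)\ge\fS_r^*+\frac1{20\Lambda^9}\Big(\frac{w^2L}{m}\Big)^{1/3}
\]
with probability greater than $\delta$.
\end{theorem}

Take $r=0$ and $n\ge m$. On the event of the theorem, $R\le3w$ and
$\xi_n\le L/m$. So the remainder $(R^2L/m)^{1/3}$ is optimal in $R$, $L$ and $m$
throughout this range, up to powers of $\ln M$. Taking also
$M=\lfloor m/2\rfloor$ and $L=\ln M$ rules out any general target remainder
$\widetilde O(\sqrt{d^a/m})$ with $a<1/3$.

In the construction, the statistic is lowered by certain groups of about
$M^{1/3}$ sample points. Secret sharing makes a group invisible until all of its
members have been seen. To match the statistic, a learner must treat specially
the test points that complete a group, and must compensate elsewhere for their
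total mass. The sample contains only about $M^{2/3}$ groups, which is too few to
estimate that mass accurately enough.

\section{Related Work}

\paragraph{Localization in Domain Adaptation}
The $\cH\Delta\cH$-divergence \cite{bendavid}, the discrepancy distance
\cite{mansour} and the disparity discrepancy \cite{mdd} preceded the localized
discrepancies of \cite{zlwj}. The fast-rate bound of \cite{wangmao} concerns a
different statistic and contains the Rademacher complexities of the localized
class on both samples. Chandrasekaran et al.\ \cite{testing} give efficient
testers for localized discrepancy. Stavropoulos \cite{smae} bounds the target
error by $\lambda$ plus the population shift multiaccuracy error, and we use the
same triangle inequality. Rosenfeld and Garg \cite{rg} obtain a capacity-free
bound by concentration for a fixed pair of classifiers, as in the proof of
Theorem~\ref{thm:source}, under an assumption on a trained critic. In our proof
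the second classifier is $h^*$, which the algorithm never has to find. Hanneke
and Kpotufe \cite{hk} study minimax excess risk through moduli of transfer,
which depend on the target labels.

\paragraph{Transduction and Leave-One-Out Prediction}
Minimax prediction on a given unlabeled sample appears in \cite{bf}, and under
covariate shift in \cite{kk}. Inserting the test point into a transductive rule
is the method of Haussler, Littlestone and Warmuth \cite{hlw}. We take suffix
averaging, and its analysis by a forward and a backward martingale, from
Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{acsz}. Their theorem
averages over a constant fraction of the sample sizes and loses a constant
factor on a worst-case leave-one-out bound. To keep the constant one on a
data-dependent statistic, we use a short window and the estimate of
Lemma~\ref{lem:drift}. The lower bound combines the standard XOR secret sharing
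scheme with a two-point argument in the manner of Le Cam.

\section{Conclusion}

A localized discrepancy bound needs no capacity term when the classifier is
trained on the source. When the classifier minimizes the bound, a cube root of
the usual capacity term suffices, and the exponent cannot be lowered. These are
statements about the remainder: the statistic may still be large for a rich
class, and we make no claim of computational efficiency. Two questions remain
open. Our lower bound matches only when $d$ is at least of order $Rm$, up to
logarithms. It also concerns $\fS_r^*$, and improper learners might approach the
larger statistic $\fO_{\Hr}$ at a faster rate.

\appendix

\section{Proofs of Proposition~\ref{prop:compare} and Theorem~\ref{thm:source}}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The first claim follows from $P_n|h-h'|\le\err_{P_n}(h)+\err_{P_n}(h')$. For the
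second, note that $\mathcal E\ge4L/n$. The threshold of $\Hp$ is at least
$r+\mathcal E/2+\sqrt{r\mathcal E}\ge\bar r$. Also $r>4L/n$ gives
$\bar r\le r(1+2^{-1/2}+1/4)\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
By Bernstein's inequality for the fixed hypothesis $h^*$, with probability at
least $1-e^{-L}$,
\begin{equation}\label{eq:bern}
\err_{P_n}(h^*)\le\lambda_P+\xi_n .
\end{equation}
On this event $h^*\in\Hr$ for all $r\ge\lambda_P$, and every classifier $f$
satisfies
\begin{equation}\label{eq:triangle}
\err_Q(f)\le Q|f-h^*|+\err_Q(h^*)
\le Q|f-h^*|-\err_{P_n}(h^*)+\lambda+\xi_n .
\end{equation}
Given the source sample, $|f-h^*|$ is a fixed function with values in $[0,1]$.
Let $p$ and $\hat p$ be its means under $Q$ and $Q_m$. Chernoff's bound gives
$p\le\hat p+\sqrt{2pL/m}$ with probability at least $1-e^{-L}$, and therefore
$p\le\hat p+\sqrt{2\hat pL/m}+2L/m$. Since $h^*\in\Hr$,
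\[
\hat p\le\fS_r(f)+\err_{P_n}(h^*)\le\fS_r(f)+\bar r .
\]
Substituting in \eqref{eq:triangle} proves \eqref{eq:source}. Neither event
depends on $r$. Finally, $\err_{P_n}(\hat h)\le\err_{P_n}(h^*)\le\bar r$, so
$\hat h\in\Hr$, and Proposition~\ref{prop:compare} gives \eqref{eq:erm}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Fix a source sample satisfying \eqref{eq:bern}. All probabilities below refer to
the target sample. For $h\in\Hr$ let $a(h)=\bar r-\err_{P_n}(h)\in[0,1]$. Let
$Q_t$ be the empirical distribution of $x_1,\dots,x_t$, and set
\[
R_t=\min_f\sup_{h\in\Hr}\big(Q_t|f-h|+a(h)\big),\qquad
\rho=\E R_m+\frac Lm .
\]
Thus $R_m=\fS^*_r+\bar r$ and $R=R_m+L/m$. Define $K_0$ as $K$, with $\rho$ in
place of $R$. Then $L\le K_0\le m\rho$.

For a finitely supported distribution $\pi$ on $\Hr$, put
\[
p_\pi(x)=\E_{h\sim\pi}h(x),\qquad
g_\pi=\min\{p_\pi,1-p_\pi\}+\E_{h\sim\pi}a(h)\in[0,3/2].
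\]
The payoff defining $R_t$ is affine in $f$, and only finitely many vectors
$(h(x_1),\dots,h(x_t),a(h))$ occur. The minimax theorem gives
\begin{equation}\label{eq:dual}
R_t=\sup_\pi Q_tg_\pi .
\end{equation}
So $Z=\frac23tR_t$ is a supremum of sums of independent $[0,1]$-valued
variables, and is self-bounding. By \cite[Theorem~6.12]{blm},
\begin{equation}\label{eq:mgf}
\ln\E e^{u(Z-\E Z)}\le(e^u-u-1)\,\E Z\qquad\text{for all }u\in\mathbb R .
\end{equation}
Consequently, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:conc}
-\sqrt{3L\,\E R_t/t}\le R_t-\E R_t\le\sqrt{3L\,\E R_t/t}+L/t .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\omega=\E\sup_\pi(Q_m-Q)g_\pi$. For $t\le m$,
\[
\E R_t\le\E R_m+\frac{m-t}{t}\,\omega,\qquad\text{and}\qquad
\omega\le\min\big\{\rho,\ 4\sqrt{\rho K_0/m}\big\}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, adding the independent centered terms
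$g_\pi(x_i)-Qg_\pi$, $t<i\le m$, cannot decrease the expected supremum. Hence
\begin{align*}
t\,\E R_t&\le\E\sup_\pi\big[mQ_mg_\pi-(m-t)Qg_\pi\big]\\
&=\E\sup_\pi\big[tQ_mg_\pi+(m-t)(Q_m-Q)g_\pi\big]
\le t\,\E R_m+(m-t)\omega .
\end{align*}
Since $g_\pi\ge0$, we have $\omega\le\E R_m\le\rho=\sqrt{\rho\cdot m\rho/m}$.

Now let $d<\infty$. We have $\min\{p_\pi,1-p_\pi\}=\phi(\E_\pi|h-h^*|)$ for the
$1$-Lipschitz function $\phi(u)=\min\{u,1-u\}$. Let $\zeta_i$ be independent
uniform signs. Symmetrization, contraction and linearity in $\pi$ give
\[
\omega\le\frac2m\,\E\sup_{h\in\Hr}\sum_{i\le m}\zeta_i\,|h-h^*|(x_i).
\]
By Sauer's lemma there are at most $(m+1)^d$ vectors $(|h-h^*|(x_i))_{i\le m}$.
Each has squared norm at most $2mR_m$, by the triangle inequality through the
minimizer defining $R_m$. Massart's finite class lemma and Jensen's inequality
give $\omega\le4\sqrt{\rho\,d\ln(m+1)/m}$.
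\end{proof}

\begin{lemma}\label{lem:window}
Fix $k\le m/2$ and let $\bar R=\frac1k\sum_{t>m-k}R_t$. With probability at
least $1-3e^{-L}$,
\[
Q|\bar f_k-h^*|\le\E\bar R-a(h^*)+C\big(\sqrt{\rho L/k}+L/k\big).
\]
\end{lemma}

\begin{proof}
Sums run over $m-k<t\le m$. Let $\eta=\min\{1/2,\sqrt{L/(k\rho)}\}$ and
$\ell_t=|f_t(x_t)-h^*(x_t)|$. We use twice that a $[0,1]$-valued variable $\ell$
with mean $\mu$ satisfies $\E e^{u\ell}\le\exp(\mu(e^u-1))$ for all real $u$.

\emph{Forward.} We have $\E[\ell_t\mid x_1,\dots,x_{t-1}]=Q|f_t-h^*|$. Take
$u=-\eta$, condition successively, and apply Markov's inequality. With
probability at least $1-e^{-L}$,
\[
(1-\eta/2)\sum_tQ|f_t-h^*|\le\sum_t\ell_t+L/\eta .
\]

\emph{Backward.} Let $\mathcal G_t$ be generated by the multiset
$\{x_1,\dots,x_t\}$ and by $x_{t+1},\dots,x_m$. These $\sigma$-fields increase
as $t$ decreases, and $\ell_t$ is $\mathcal G_{t-1}$-measurable. By
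exchangeability and the symmetry of $F$,
\[
\E[\ell_t\mid\mathcal G_t]=Q_t|F_{(x_1,\dots,x_t)}-h^*|\le R_t-a(h^*).
\]
Take $u=\eta$ and condition in the reverse order. With probability at least
$1-e^{-L}$,
\[
\sum_t\ell_t\le(1+\eta)\,k\big(\bar R-a(h^*)\big)+L/\eta .
\]
Since $(1+\eta)/(1-\eta/2)\le1+3\eta$, the two bounds imply
\begin{equation}\label{eq:two}
Q|\bar f_k-h^*|\le\bar R-a(h^*)+3\eta\bar R+\frac{4L}{\eta k}.
\end{equation}

\emph{Concentration of $\bar R$.} In the window $t\ge m/2\ge k$, so
$\E R_t\le2\rho$ by Lemma~\ref{lem:drift}. Apply \eqref{eq:mgf} with
$u=3\eta k/(2t)\le1$, for which $e^u-u-1\le u^2$. This gives
$\E e^{\eta k(R_t-\E R_t)}\le e^{3\eta^2k\rho}$. By convexity the same bound
holds for $\bar R-\E\bar R$. So $\bar R\le\E\bar R+3\eta\rho+L/(\eta k)$ with
probability at least $1-e^{-L}$. Substituting in \eqref{eq:two} leaves a
remainder $C(\eta\rho+L/(\eta k))$, as claimed.
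\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m<L$, the last term of \eqref{eq:main} is at least $C$ and $\fS_r^*\ge-1$,
so there is nothing to prove. Otherwise $m\ge3$ and $R\le5/2$. Then
$L\le K\le mR$ gives $1\le\frac m2(L/K)^{1/3}\le\frac m2$, so $k$ is well
defined.

On the event \eqref{eq:conc} for $t=m$, the inequality
$\sqrt{3xy}\le\frac{\sqrt3}2(x+y)$ gives $\rho/8\le R\le3\rho$. Hence
$K_0/8\le K\le3K_0$. As $24^{1/3}<3$, the window length $k$ then lies in a
deterministic set of at most three values, each at most $m/2$ and of order
$m(L/K_0)^{1/3}$. Apply Lemma~\ref{lem:window} to each of them. With
Lemma~\ref{lem:drift} and \eqref{eq:conc}, we obtain
\[
Q|\hat f-h^*|\le R_m-a(h^*)+C\bigg(\sqrt{\frac{\rho L}{m}}
+\frac km\sqrt{\frac{\rho K_0}{m}}+\sqrt{\frac{\rho L}{k}}+\frac Lk\bigg).
\]
Since $L\le K_0\le m\rho$, each of the four terms is at most
$C(\rho K_0^{1/3}L^{2/3}/m)^{1/2}$, and so at most
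$C(RK^{1/3}L^{2/3}/m)^{1/2}$. Also $R_m-a(h^*)=\fS^*_r+\err_{P_n}(h^*)$. Now
\eqref{eq:triangle} gives \eqref{eq:main}. The total probability of failure is
at most $(1+2+9)e^{-L}<\delta$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:half}]
The measure $Q_t$ is the average of its $t$ leave-one-out versions, so
\eqref{eq:dual} shows that $\E R_t$ is nonincreasing in $t$. For
$k=\lfloor m/2\rfloor$ and $t_0=m-k$ we thus have $\E\bar R\le\E R_{t_0}$ and
$\rho\le\E R_{t_0}+L/t_0$. Combine Lemma~\ref{lem:window}, inequality
\eqref{eq:conc} at $t_0$, and \eqref{eq:triangle}.
\end{proof}

\section{Proof of Proposition~\ref{prop:proper}}

Let $\cX=\{o,o',b_0,b_1\}\cup([d]\times\{0,1\})$, and let $P$ be the point mass
at $(o,0)$. The class consists of $g_0=0$, $g_1=\one_{\{b_0,b_1\}}$ and, for
each $v\in\{0,1\}^d$, the indicator $h_v$ of $\{o,b_1\}\cup\{(i,v_i):i\le d\}$.
It has $2^d+2$ members, and $\Hr=\{g_0,g_1\}$.

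The target marginal puts mass $w$ on each of $b_0$ and $b_1$, mass $w/(2d)$ on
each $(i,j)$, and the rest on $o'$. Its labels are given by $g_y$ for a uniform
bit $y$, which is independent of the samples. Every $h_v$ has target error
$3w/2$, and $g_{1-y}$ has target error $2w$. So, given the samples, the
learner's error is at least $3w/2$ with probability at least $1/2$.

Minimizing the objective over the $h_v$ gives
\[
\fO_{\Hr}\le T:=\max_jQ_m(b_j)+\sum_{i\le d}\min_jQ_m(i,j).
\]
The difference between the counts of $(i,0)$ and $(i,1)$ has second moment
$\mu=wm/d\ge1$ and fourth moment at most $4\mu^2$. By H\"older's inequality its
mean absolute value is at least $\sqrt\mu/2$. Therefore
\[
\E T\le\tfrac32w+\sqrt{w/m}-\tfrac14\sqrt{wd/m}.
\]
The Efron--Stein inequality gives $\operatorname{Var}T\le12w/m$. For large $d$,
Chebyshev's inequality yields $T\le\frac32w-\frac18\sqrt{wd/m}$ with probability
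at least $2/3$. The claim follows for one of the two values of $y$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Throughout, $M$ is sufficiently large and the constants in $O(\cdot)$ are
absolute. Set
\[
\epsilon=\Lambda^{-2},\quad s=\big\lceil\epsilon^{-2}(M/L)^{1/3}\big\rceil,\quad
J=\frac s\epsilon,\quad\Delta=\sqrt{\frac{Ls}{M}},\quad
\gamma=\frac{w\epsilon^2}{10s\Lambda}.
\]
Let $N$ be a multiple of $J$ in $[\epsilon^{-6}M,2\epsilon^{-6}M]$. These
choices give $\delta\le16/M$ and
\begin{equation}\label{eq:params}
s\le2\Lambda^4M^{1/3},\quad\Delta\le1,\quad
\max\Big\{\frac1J,\sqrt{\frac sN}\Big\}\le\epsilon^3\Delta,\quad
\gamma\ge\frac{(w^2L/m)^{1/3}}{20\Lambda^9}.
\end{equation}

\subsection{The Construction}

\paragraph{The class.}
The domain consists of a point $o$, a set $B=\{b_1,\dots,b_J\}$, and all pairs
$(i,z)$, where $i\in[N]$ and $z$ has one bit $z_W$ for each $s$-subset
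$W\subseteq[N]$ containing $i$. We call $i$ the \emph{index} of the pair. A set
of $s$ pairs whose indices form an $s$-set $W$ is an \emph{edge} if their bits
$z_W$ have odd sum.

The class $\cH$ contains the zero function and the indicators of all sets
$G\cup(B\setminus\{b_j\})$, where $j\in[J]$ and $G$ is a set of at most $N$
pairs that contains no edge. Its VC dimension is at most $N+J\le3\Lambda^{12}M$.
The source is the point mass at $(o,0)$. Thus
$\fS^*_r=\min_f\max_{h\in\cH}Q_m|f-h|$ for all $n$ and $r$.

\paragraph{A random target with parameter $p$.}
Choose independently and uniformly a set $D\subseteq[N]$ of size $N/J$ and an
index $j^*\in[J]$. \emph{Mark} each $s$-subset of $[N]$ that meets $D$
independently with probability $p$, and mark no other set. Independently for
each $s$-set $W$, draw the bits $(z_{i,W})_{i\in W}$ uniformly, subject to their
sum being odd exactly when $W$ is marked. This defines a pair $(i,z_i)$ for
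each $i$.

The target marginal gives mass $w/N$ to each $(i,z_i)$, mass $w/J$ to each point
of $B$, and mass $1-2w$ to $o$. The set $G=\{(i,z_i):i\notin D\}$ contains no
edge. We label the target by either $h_0=0$ or
$h_1=\one_{G\cup(B\setminus\{b_{j^*}\})}$. Both belong to $\cH$, so $\lambda=0$.
The learner's input does not depend on which labeling is used.

Let $S$ denote the target sample together with the learner's random seed, and
let $\PP_p$ be the joint law of the target and $S$. Let $I\subseteq[N]$ be the
set of sampled indices. Let $\cW$ be the family of $(s-1)$-subsets of $I$, and
$\cW_D$ the subfamily of those that meet $D$. Let $\nu$ be the number of
$s$-subsets of $I$ that meet $D$. It depends only on $|I|$ and $|D\cap I|$.

\paragraph{What the sample reveals.}
Any proper subcollection of the bits $(z_{i,W})_{i\in W}$ is uniform, whether or
not $W$ is marked. This has two consequences.
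\begin{enumerate}
\item[(F1)] The sample reveals which subsets of $I$ are marked. If $t$ of them
are, its likelihood depends on $(p,D,j^*)$ only through the factor
\[
p^t(1-p)^{\nu-t}\,\one\{\text{every marked subset of $I$ meets }D\}.
\]
\item[(F2)] For $i\notin I$ define the \emph{link}
$Y_i=\{W\in\cW:W\cup\{i\}\text{ is marked}\}$. Given $S$, the link is in
bijection with the bits $(z_{i,W\cup\{i\}})_{W\in\cW}$. Given $(S,D)$, it
contains independently with probability $p$ each member of $\cW$ if $i\in D$,
and each member of $\cW_D$ if $i\notin D$. The other bits of $z_i$ are uniform
and independent of the link.
\end{enumerate}

\paragraph{Regular outcomes.}
Let $M'=\lfloor\E|I|\rfloor=M(1-O(\epsilon^6))$. We use the two parameters
\[
q=\epsilon\Big/\binom{M'}{s-1},\qquad q'=(1+\Delta)q .
\]
Let $\deg(i)$ be the number of marked subsets of $I$ that contain $i$. Call an
outcome \emph{regular} if the following hold.
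\begin{enumerate}
\item[(R1)] $\big||I|-M'\big|\le M^{0.6}$ and
$\big||D\cap I|-|I|/J\big|\le\epsilon|I|/J$.
\item[(R2)] $\epsilon^2M/(2s)\le t\le2\epsilon^2M/s$, and $\deg(i)\le\Lambda$
for all $i\in I$.
\item[(R3)] Each point of $B$ is sampled at least $M/(2J)$ times, and the number
$m'$ of sample points other than $o$ is at most $2M+2M^{0.6}$.
\end{enumerate}
Regularity is determined by $S$ and $|D\cap I|$. Under (R1),
\begin{equation}\label{eq:counts}
q|\cW|=\epsilon(1+O(\epsilon)),\qquad
q|\cW_D|=\epsilon^2(1+O(\epsilon)),\qquad
q\nu=\frac{\epsilon^2M}{s}(1+O(\epsilon)).
\end{equation}
The first estimate holds because $sM^{-0.4}=o(\epsilon)$. For the others,
consider a uniform subset of $I$ of size $s-1$ or $s$. It contains on average
$\epsilon(1+O(\epsilon))$ elements of $D$ and $O(\epsilon^2)$ pairs of them, so
it meets $D$ with probability $\epsilon(1+O(\epsilon))$.

Under $\PP_q$ the outcome is regular with probability $1-O(M^{-0.2})$. Indeed,
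$|I|$, $m'$, the hypergeometric variable $|D\cap I|$ given $I$, and the binomial
variable $t$ given $(I,D)$ each have variance at most their mean, so Chebyshev's
inequality applies. Chernoff's bound handles the counts on $B$. Finally, given
$(I,D)$ satisfying (R1), each degree exceeds $\Lambda$ with probability at most
$(2\epsilon)^\Lambda\le M^{-2}$.

\subsection{The Statistic Is Small}

\begin{lemma}\label{lem:small}
On a regular outcome, $\fS_r^*\le w-2\gamma$.
\end{lemma}

\begin{proof}
Give the sampled pair of index $i$ the weight $v=-\deg(i)/\Lambda$, and give
each point of $B$ the weight $v=t(s-1)/(\Lambda J)$. The weights sum to
$-t/\Lambda$. By (R2) and (R3), $|v(x)|$ is at most the multiplicity $c(x)$ of
$x$ in the sample. So we may define a classifier by $f(o)=0$ and
$f(x)=\frac12(1+v(x)/c(x))$ on the other sampled points.

For $h=0$ we get $mQ_m|f-h|=m'/2-t/(2\Lambda)$. Any other $h\in\cH$ vanishes on
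exactly one point of $B$, and on at least one point of each of the $t$ sampled
edges. Hence
\[
mQ_m|f-h|=\frac{m'}2+\frac t{2\Lambda}+\sum_{x:\,h(x)=0}v(x)
\le\frac{m'}2+\frac t{2\Lambda}-\frac t\Lambda+\frac{\epsilon t}\Lambda .
\]
Since $M^{0.6}=o(\epsilon^2M/(s\Lambda))$, conditions (R2) and (R3) give
$m\fS^*_r\le M-\epsilon^2M/(5s\Lambda)=m(w-2\gamma)$.
\end{proof}

\subsection{No Learner Matches It}

Suppose that some learner violates the theorem, and let $f$ be its output. Put
$\sigma=2f-1$ away from $o$, and $\sigma(o)=0$. Write $\sigma_i=\sigma(i,z_i)$.
The set $Z=\{(i,z_i):i\in D\}\cup\{b_{j^*}\}$ has mass $2w/J$, and
\[
Q|f-h_0|\ge w+\tfrac12Q(\sigma),\qquad
Q|f-h_1|\ge w-\tfrac12Q(\sigma)+Q(\sigma\one_Z).
\]
If both errors are at most $w-\gamma$, then $2Q(\sigma\one_Z)\le Q(\sigma)\le0$.
Together with the sum of the two inequalities, this gives
\begin{equation}\label{eq:need}
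Q(\sigma\one_Z)\le-2\gamma\qquad\text{and}\qquad|Q(\sigma)|\le4w/J .
\end{equation}
Apply the supposed guarantee to both labelings of each target. By
Lemma~\ref{lem:small} and \eqref{eq:params},
\begin{equation}\label{eq:assume}
\PP_p\big(\text{the outcome is regular and \eqref{eq:need} fails}\big)
\le2\delta\qquad\text{for }p\in\{q,q'\}.
\end{equation}

For $Y\subseteq\cW$, let $\psi(Y)\in[-1,1]$ be the average of $\sigma(i,z)$ over
all $i\notin I$ and all $z$ whose bits correspond to the link $Y$. The function
$\psi$ is determined by $S$. Define
\[
\alpha=\frac1{|\cW|}\sum_{W\in\cW}\psi(\{W\})-\psi(\emptyset),\qquad
\alpha_D=\frac1{|\cW_D|}\sum_{W\in\cW_D}\psi(\{W\})-\psi(\emptyset).
\]
Let $\reg$ be the indicator of regularity. In Steps 1 and 2, expectations are
under $\PP_q$.

\paragraph{Step 1: the learner reacts to a completed edge.}
Let $X=\frac JwQ(\sigma\one_Z)-\frac1wQ(\sigma)$, that is,
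\[
X=\frac1{|D|}\sum_{i\in D}\sigma_i-\frac1N\sum_{i\le N}\sigma_i
+\sigma(b_{j^*})-\frac1J\sum_{j\le J}\sigma(b_j).
\]
Always $|X|\le4$, and \eqref{eq:need} implies $X\le-\epsilon/(5\Lambda)+4/J$. By
\eqref{eq:assume},
\[
\E[X\reg]\le-\frac{\epsilon}{5\Lambda}+O(\epsilon^2).
\]
Now condition on a regular value of $(S,D\cap I)$. By (F1), $j^*$ is uniform, so
the terms on $B$ cancel in expectation. Also $D\setminus I$ is a uniform subset
of $[N]\setminus I$ of known size. Sampled indices make up a fraction
$O(\epsilon^6)$ of both $D$ and $[N]$.

By (F2) and \eqref{eq:counts}, the link of an index in $D\setminus I$ is empty
with probability $1-\epsilon+O(\epsilon^2)$. With probability
$\epsilon+O(\epsilon^2)$ it consists of one uniform member of $\cW$. So the
first average in $X$ has conditional mean
$\psi(\emptyset)+\epsilon\alpha+O(\epsilon^2)$. The link of an unsampled index
outside $D$ is empty with probability $1-O(\epsilon^2)$, and
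$|D|/N\le\epsilon^3$. So the second average has conditional mean
$\psi(\emptyset)+O(\epsilon^2)$. It follows that
\begin{equation}\label{eq:alpha}
\E[\alpha\reg]\le-\frac1{5\Lambda}+O(\epsilon).
\end{equation}

\paragraph{Step 2: it also reacts at indices outside $D$.}
On a regular outcome, draw $i_0$ uniformly from $D\cap I$. Let $W^*$ consist of
$i_0$ and a uniform $(s-2)$-subset of $I\setminus\{i_0\}$. We compute the mean
of $\psi(\{W^*\})-\psi(\emptyset)$ in two ways.

Given $(S,D)$, each $W\in\cW_D$ is drawn with probability
\[
\frac{|W\cap D|}{\sum_{W'\in\cW}|W'\cap D|}\ge\frac{1-O(\epsilon)}{|\cW_D|},
\]
by the estimates behind \eqref{eq:counts}. So the conditional mean is
$\alpha_D+O(\epsilon)$.

Next let $U$ be the union of the marked subsets of $I$, and condition only on
$S$, $|D\cap I|$ and $D\cap U$. By (F1), $D\cap(I\setminus U)$ is a uniform
subset of $I\setminus U$ of known size. So the law of $i_0$ is within total
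variation distance
\[
\tau=\frac{|D\cap U|}{|D\cap I|}+\frac{|U|}{|I|}
\]
of the uniform law on $I$. A uniform $i_0$ would make $W^*$ uniform on $\cW$, so
the conditional mean is $\alpha+O(\tau)$. By (R2), $|U|\le ts\le2\epsilon^2M$.
Given $(I,D)$ satisfying (R1), each element of $D\cap I$ lies in $U$ with
probability at most $q|\cW|\le2\epsilon$. Hence $\E[\tau\reg]=O(\epsilon)$.

Comparing the two computations and using \eqref{eq:alpha}, we get
$\E[\alpha_D\reg]\le-1/(5\Lambda)+O(\epsilon)\le-1/(6\Lambda)$. Since
$\alpha_D\ge-2$, the event
$E=\{\text{regular and }\alpha_D\le-1/(12\Lambda)\}$ satisfies
\begin{equation}\label{eq:E}
\PP_q(E)\ge\frac1{24\Lambda}.
\end{equation}

\paragraph{Step 3: the reaction violates \eqref{eq:need} for one of the two
parameters.}
Fix $(S,D)\in E$. Let $\Phi(p)=\E\psi(Y)$, where $Y$ contains each member of
$\cW_D$ independently with probability $p$. By (F2), and since the indices in
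$D$ carry mass $w/J$,
\[
\mu_p:=\E_p[Q(\sigma)\mid S,D]=c_S+w(1-|I|/N)\,\Phi(p)+O(w/J).
\]
Here $c_S$ is the contribution of $B$ and of the sampled pairs, and does not
depend on $p$. For $p\in[q,q']$,
\[
\Phi'(p)=\sum_{W\in\cW_D}\E\big[\psi(Y\cup\{W\})-\psi(Y\setminus\{W\})\big]
=|\cW_D|\big(\alpha_D+O(\epsilon^2)\big),
\]
because $Y$ is empty with probability $1-O(\epsilon^2)$. Integrate over $[q,q']$
and use \eqref{eq:params} and \eqref{eq:counts}. This gives
\begin{equation}\label{eq:gap}
|\mu_q-\mu_{q'}|\ge\frac{w\epsilon^2\Delta}{15\Lambda}
=\frac\Lambda{15}\,w\epsilon^3\Delta .
\end{equation}

We next bound the conditional variance. Given $(S,D)$, the blocks of unseen bits
$(z_{i,W})_{i\in W\setminus I}$ are independent across $s$-sets $W$, under
either parameter. Each block affects at most $s$ of the variables $\sigma_i$.
In the orthogonal Hoeffding decomposition of $\sum_{i\notin I}\sigma_i$, each
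nonconstant component therefore receives contributions from at most $s$
summands. The Cauchy--Schwarz inequality gives
\[
\operatorname{Var}\Big(\sum_{i\notin I}\sigma_i\Big)
\le s\sum_{i\notin I}\operatorname{Var}\sigma_i\le sN .
\]
So the conditional standard deviation of $Q(\sigma)$ is at most
$w\sqrt{s/N}\le w\epsilon^3\Delta$.

By \eqref{eq:gap}, some $p\in\{q,q'\}$ has
$|\mu_p|\ge\frac\Lambda{30}w\epsilon^3\Delta$, whereas
$4w/J\le4w\epsilon^3\Delta$. For this $p$, Chebyshev's inequality shows that
\eqref{eq:need} fails with conditional $\PP_p$-probability at least $1/2$.
Partition $E$ into events $E_q$ and $E_{q'}$, determined by $(S,D)$, according
to this choice of $p$. Then \eqref{eq:assume} gives
\[
\PP_q(E_q)\le4\delta,\qquad\PP_{q'}(E_{q'})\le4\delta .
\]

\paragraph{Step 4: the two parameters are hard to distinguish.}
Let $\Gamma$ be the likelihood ratio of $(S,D)$ under $\PP_q$ with respect to
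$\PP_{q'}$. By (F1) it is the ratio for $\nu$ independent Bernoulli variables.
When $(I,D)$ satisfies (R1), \eqref{eq:counts} gives
\[
\E_{q'}[\Gamma^2\mid I,D]=\Big(1+\frac{(q-q')^2}{q'(1-q')}\Big)^{\nu}
\le e^{2\Delta^2q\nu}\le e^{4\epsilon^2L}\le e^{L/2}.
\]
By the Cauchy--Schwarz inequality,
$\PP_q(E_{q'})\le(4\delta e^{L/2})^{1/2}=8e^{-L/4}\le8M^{-1/4}$. Therefore
$\PP_q(E)\le64/M+8M^{-1/4}$. For large $M$ this contradicts \eqref{eq:E}. \qed

\end{document}
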